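# A Local Condition for Polynomial Distribution-Dependent Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study solid learnability under distributions of bounded density on a cube. Suppose that some labelling is impossible on a polynomially thin, semialgebraic family of configurations shrinking to almost every point. We prove that a subexponential sample-size then suffices, and a polynomial one if the points of a configuration can slide independently. For spaces defined by semialgebraic conditions on $k$ examples at a time, this gives a dichotomy: either almost every sample from some subcube is shattered, or the sample-size is subexponential. In the second case it is polynomial for $k=2$, but not for all $k$.

## 1 Introduction

Anthony and Shawe-Taylor [1] asked when, for a given distribution, polynomially many examples make every consistent hypothesis accurate. Their structural condition requires finite VC dimension on a set of large probability, so that *no* long sample from that set is shattered. Geometric spaces such as the convex sets fail this condition, and have been treated case by case [13].

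We show that, for bounded densities on a cube, it is enough to rule out a labelling on *one* thin semialgebraic family of small configurations at almost every point. For fixed confidence, $O(\exp(\epsilon^{-\eta}))$ examples then suffice for every $\eta>0$ (Theorem 6.3). If the points can slide independently, polynomially many suffice (Theorem 7.3). No invariance under translation or dilation is assumed.

When consistency is a semialgebraic condition on $k$ examples at a time, such a family exists unless almost every sample from some subcube is shattered. For rational coefficients one can decide which case holds (Theorem 8.2). For $k=2$ and the uniform distribution, it follows that the conditions on the expected growth function given in [1] for learnability and for polynomial learnability are equivalent. This equivalence fails for $k=3$. For $k=9$ we exhibit a learnable space which no algorithm learns from polynomially many examples (Theorem 8.4). We do not characterise polynomial learnability for general $k$, and our exponents are not explicit.

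## 2 The learning framework

The example space is $X=(0,1)^d$, with the maximum norm and Lebesgue measure $\lambda$. For $A\subseteq X$, let $A^r$ be the set of points of $X$ at distance less than $r$ from $A$. A *hypothesis space* $H$ is a set of Borel functions $X\to\{0,1\}$, which we identify with subsets of $X$.

Given a distribution $\mu$ and a target $c\in H$, the *error* of $h$ is $\mu(h\Delta c)$. The following notion is the solid learnability of [3, 1].

**Definition 2.1** *$H$ is $\mu$-learnable if for all $\epsilon,\delta\in(0,1)$ there is $m_0$ with the following property. For every target $c\in H$ and $m>m_0$, with probability more than $1-\delta$, all hypotheses agreeing with $c$ on $m$ independent $\mu$-random examples have error less than $\epsilon$. It is polynomially $\mu$-learnable if $m_0$ can be taken polynomial in $1/\epsilon$ and $\ln(1/\delta)$.*

For $\mathbf x\in X^n$, let $\Pi_H(\mathbf x)$ be the number of labellings of $\mathbf x$ by members of $H$. We say that $\mathbf x$ is *shattered* if this number is $2^n$. We write $\mathbf E_n\Pi_H$ for its expectation under $\mu^n$. Where measurability is in doubt, expectations and failure probabilities are outer ones.

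A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities, and a function is semialgebraic if its graph is. We use the following standard facts [6].

- First-order definitions preserve semialgebraicity, and witnesses to existential statements can be chosen semialgebraically.
- A semialgebraic set is null if and only if it has empty interior.
- A semialgebraic function on a cube is smooth on an open semialgebraic subset of full measure.

The letters $C$ and $\alpha$ denote positive constants which may change from line to line.

## 3 Distribution-dependent sample sizes

Our starting point is the following.

**Theorem 3.1 (Anthony and Shawe-Taylor [1])** *Assume the usual measurability conditions. If $\ln\mathbf E_n\Pi_H=o(n)$ then $H$ is $\mu$-learnable, and if $\ln\mathbf E_n\Pi_H=O(n^{1-\alpha})$ then it is polynomially $\mu$-learnable. It is also polynomially $\mu$-learnable if $X$ is an increasing union of sets $S_j$ with $\mathrm{VCdim}(H|S_j)\le j$ and $1-\mu(S_j)=O(j^{-\alpha})$.*

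The last condition fails for the convex subsets of the square under $\lambda$. Indeed, a set of positive area meets some circle in infinitely many points, and any finitely many of these are shattered.

Talagrand [19] proved that a failure of uniform convergence is always witnessed by a set of positive measure, almost every sample from which is shattered. This gives no rate when there is no witness. Rates for convex sets, monotone sets and sets with smooth boundary come from separate estimates of their bracketing numbers [13]. We seek a condition which yields rates and involves only boundedly many examples.

## 4 Local obstructions

Fix $k\ge2$. Call $\mathbf x\in X^k$ *forbidden* if there are a labelling $\mathbf a\in\{0,1\}^k$ and a neighbourhood of $\mathbf x$ such that no hypothesis gives the labels $\mathbf a$ to any tuple in the neighbourhood. The forbidden tuples form an open set $E$. Call $A\subseteq X$ *free* if $A^k\cap E=\emptyset$, and put
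$$\omega(r)=\sup\{\lambda(A^r):A\text{ is free}\}.$$

Bounds on $\omega$ give sample-sizes by a grid argument, whose idea goes back at least to [5].

**Lemma 4.1** *Let $\mu$ have density at most $K$, and let $q$ be a positive integer. Then*
$$\ln\mathbf E_n\Pi_H\le q^d\ln3+Kn\,\omega(1/q).$$
*If $4K\omega(1/q)<\epsilon$, then $m_0=(2q^d/\epsilon)\ln(q^d/\delta)$ is a sufficient sample-size.*

**Proof:** Let $\partial h$ be the set of points at which $h$ is not locally constant. Both labels occur arbitrarily near each such point. Hence $h$ realises every labelling arbitrarily near any tuple from $\partial h$, and $\partial h$ is free.

Partition $X$ into $q^d$ half-open cubes of side $1/q$. Each $h$ is constant on every cube missing $\partial h$, and the remaining cubes have total probability at most $K\omega(1/q)$.

Classify hypotheses by whether they are $0$, $1$ or non-constant on each cube. There are at most $3^{q^d}$ types. A type whose non-constant cubes have union $Z$ contributes at most $2^{|\{i:x_i\in Z\}|}$ labellings. This has expectation $(1+\mu(Z))^n$, which proves the first claim.

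If $m>m_0$, then with probability more than $1-\delta$ the sample meets every cube of probability at least $\epsilon/(2q^d)$. A consistent $h$ then differs from $c$ only on lighter cubes and on cubes where $h$ or $c$ is non-constant. Its error is at most $\epsilon/2+2K\omega(1/q)<\epsilon$. $\square$

A *path field* is a map $\gamma(x,t)=x+tv_1(x)+\dots+t^pv_p(x)$, where the $v_j:X\to\mathbf R^d$ are semialgebraic.

**Definition 4.2** *$H$ has a local obstruction of order $k$ if there are path fields $\gamma_2,\dots,\gamma_k$, an integer $L\ge1$ and a semialgebraic function $\tau:X\to[0,1]$, positive almost everywhere, with the following property. Whenever $0<t<\tau(x)$, every tuple at distance less than $t^L$ from*
$$(x,\gamma_2(x,t),\dots,\gamma_k(x,t))$$
*lies in $E$. The obstruction is flexible if, for some $b\in(1,2]$, the same holds for*
$$(x,\gamma_2(x,s_2),\dots,\gamma_k(x,s_k))\qquad\text{for all }s_2,\dots,s_k\in[t,bt].$$

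The space $H$ itself need not be semialgebraic in any sense. An obstruction of order $2$ is always flexible: take $b=2$ and halve $\tau$.

**Example 1:** For convex sets, take $k=d+2$, $L=2$ and $\gamma_i(x,t)=x+tv_i$, where the $v_i$ are the vertices of a simplex centred at $0$. For small $t$ the labelling $(0,1,\dots,1)$ is impossible, and the obstruction is flexible. For the regions below graphs of functions with a fixed Hölder exponent $\beta$ and constant, take $k=2$, $\gamma_2(x,t)=x+te_d$ and $L>1/\beta$. Here $(0,1)$ is impossible. Polynomial bounds for these spaces are classical [13].

**Example 2:** Let $d=2$, and suppose we know only that the pairs within $t^{100}$ of $(x,x+(t,t^2))$ are forbidden. This is a flexible obstruction, although such pairs are a vanishing fraction of the pairs in a small square. Kuca, Orponen and Sahlsten [15] proved that planar sets of Hausdorff dimension near $2$ contain this pattern, and Bruce and Pramanik [8] treated other curves. Their theorems, on exact translation-invariant patterns, are the closest we know to Theorem 7.3. Our patterns are approximate, but may have more points and may vary with $x$.

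## 5 Passing to a nilpotent group

The maps $\gamma_i(\cdot,t)$ need not commute or preserve measure. Up to a small error, however, they generate a nilpotent group. This idea comes from Rothschild and Stein [17] and from Christ, Nagel, Stein and Wainger [11]. We prove the version we need, beginning with a standard fact.

**Lemma 5.1** *Let $Q$ be a cube and $S\subseteq Q\times(0,1)$ be semialgebraic. Suppose that for almost every $x$, $(x,t)\in S$ for all sufficiently small $t$. Then $\{x:(x,t)\notin S\}$ has measure at most $Ct^\alpha$.*

**Proof:** Let $u(x)$ be the supremum of those $u\in[0,1]$ for which $\{x\}\times(0,u)\subseteq S$. This function is semialgebraic and positive almost everywhere. Its graph lies in the zero set of a nonzero polynomial $P(x,u)$. After dividing by a power of $u$, we have $P(\cdot,0)\not\equiv0$, and still $P(x,u(x))=0$ wherever $u(x)>0$.

If $(x,t)\notin S$ and $u(x)>0$, then $u(x)\le t$ and so $|P(x,0)|\le Ct$. For a nonzero polynomial, this happens on a set of measure $O(t^\alpha)$; see [9]. $\square$

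Suppose from now on that a local obstruction is given, and fix an integer $\ell\ge1$. Take non-commuting variables $z_{i,j}$ of *weight* $j$, for $2\le i\le k$ and $1\le j\le\ell$. Let $\mathcal A$ be the algebra of real polynomials in these variables, with all words of total weight greater than $\ell$ set to zero. The sum of the absolute values of the coefficients is a submultiplicative norm on $\mathcal A$.

The elements with constant term $1$ form a nilpotent group, which contains
$$\Gamma_i(s)=1+sz_{i,1}+\dots+s^\ell z_{i,\ell}\qquad(s\in\mathbf R).$$
Let $G$ be the real Zariski closure of the group generated by all the $\Gamma_i(s)$. Let $G_i$ be the corresponding group for a single $i$, and put $B_R=\{g\in G:\|g\|\le R\}$.

These are unipotent real algebraic groups. Each is therefore identified with its Lie algebra by the polynomial maps $\exp$ and $\log$, and Lebesgue measure on the Lie algebra is a two-sided Haar measure [12].

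**Lemma 5.2** *Fix $R\ge1$. For $0<t<1$ there are sets $X_t\subseteq X$ and points $\Phi_g(x,t)\in\mathbf R^d$, defined for $g\in G$ and $x\in X_t$ and depending semialgebraically on all variables, such that the following hold for each $g\in B_R$.*

*(a) If $x\in X_t$ and $y=\Phi_g(x,t)$, then $y\in X$, $|y-x|<\sqrt t$, $\tau(y)>Rt$, and*
$$|\Phi_{g\Gamma_i(s)}(x,t)-\gamma_i(y,st)|<t^\ell\qquad(2\le i\le k,\ |s|\le R).$$

*(b) For every Borel set $Z\subseteq X$,*
$$\lambda(Z)\le2\lambda\{x\in X_t:\Phi_g(x,t)\in Z\}+Ct^\alpha,$$
*where $C$ and $\alpha$ do not depend on $g$, $t$ or $Z$.*

**Proof:** Let $U$ be an open semialgebraic set of full measure on which the path fields are smooth and $\tau$ is continuous and positive. Define differential operators $D_{i,j}$ on $U$ by the Taylor expansion
$$f(\gamma_i(x,t))=f(x)+\sum_{j=1}^{\ell}t^jD_{i,j}f(x)+O(t^{\ell+1}).$$
Work with germs of smooth functions of $(x,t)$ at a point of $U\times\{0\}$, modulo $t^{\ell+1}$. Sending $z_{i,j}$ to $t^jD_{i,j}$ defines a representation $\pi$ of $\mathcal A$ on these germs.

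Let $\Phi_g(x,t)$ be the result of applying $\pi(g)$ to the coordinate functions, written as a polynomial of degree at most $\ell$ in $t$. It is linear in $g$, and smooth and semialgebraic in $x\in U$. For $g\in G$ we have $\Phi_g(x,0)=x$.

The operator $\pi(\Gamma_i(s))$ substitutes $\gamma_i(x,st)$ for $x$, and its inverse substitutes the local inverse of this map. So if $g$ is a product of elements $\Gamma_i(s)^{\pm1}$, then $\pi(g)$ substitutes a smooth map for $x$, and this map agrees with $\Phi_g$ modulo $t^{\ell+1}$. Applying $\pi(g)\pi(\Gamma_i(s))$ to the coordinate functions gives
$$\Phi_{g\Gamma_i(s)}(x,t)\equiv\gamma_i(\Phi_g(x,t),st)\pmod{t^{\ell+1}}.\tag{1}$$
For fixed $x$ and $s$, the Taylor coefficients on both sides are polynomials in $g$. Hence (1) holds throughout $G$.

Let $X_t$ consist of the $x\in U$ for which the ball $V$ of radius $2\sqrt t$ about $x$ lies in $U$ and, for every $g\in B_R$:

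- the assertions of (a) hold;
- $\Phi_g(\cdot,t)$ is injective on $V$;
- the Jacobian determinant of $\Phi_g(\cdot,t)$ at $x$ lies in $[1-\sqrt t,2]$.

This condition on $(x,t)$ is semialgebraic. For each $x\in U$ it holds for all small $t$. Indeed, near $x$ the map $\Phi_g(\cdot,t)$ is within $O(t)$ of the identity in the $C^1$ norm, and the two sides of (1) differ by $O(t^{\ell+1})$, uniformly for $g\in B_R$ and $|s|\le R$. Lemma 5.1 gives $\lambda(X_t)\ge1-Ct^\alpha$.

Two points of $X_t$ with the same image under $\Phi_g(\cdot,t)$ are within $2\sqrt t$ of each other, so they coincide. The image of $X_t$ is therefore a subset of $X$ of measure at least $(1-\sqrt t)\lambda(X_t)$. The part of $Z$ outside the image has measure $O(t^\alpha)$, and the part inside has at most twice the measure of its preimage. This proves (b). $\square$

## 6 Subexponential learnability

We use the nilpotent extension of Szemerédi's theorem.

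**Theorem 6.1 (Leibman [16])** *Let $T_1,\dots,T_p$ be invertible measure-preserving transformations of a probability space which generate a nilpotent group. Consider finitely many sequences $V_i(n)=T_1^{P_{i,1}(n)}\cdots T_p^{P_{i,p}(n)}$, where the $P_{i,j}$ are integer-valued polynomials vanishing at $0$. If $A$ has positive measure, then so has $A\cap\bigcap_iV_i(n)^{-1}A$ for some $n\ge1$.*

**Lemma 6.2** *For each $\eta>0$ there are a nonempty finite set $F\subseteq G$ and an integer $N$ such that any subset of $F$ of size at least $\eta|F|$ contains $g,g\Gamma_2(n),\dots,g\Gamma_k(n)$ for some $g$ and some $1\le n\le N$.*

**Proof:** We first put $\Gamma_i(n)$ in the form required by Theorem 6.1. Call a polynomial sequence $P(n)$ in $\mathcal A$, with constant term $1$, *graded* if its component of weight $j$ has degree at most $j$ in $n$, for every $j$. Products of graded sequences are graded. If $u-1$ involves only weights at least $j$, then $u^{\pm\binom nj}$ is graded, by the binomial expansion.

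Suppose that $P$ is graded and equals $1$ at $n=0,\dots,j-1$. Its components of weights $1,\dots,j-1$ then vanish identically. So, with $u=P(j)$, the sequence $u^{-\binom nj}P(n)$ is graded and equals $1$ at $n=0,\dots,j$. Starting from $\Gamma_i$, we reach the constant sequence $1$ after $\ell$ such steps. Thus
$$\Gamma_i(n)=u_{i,1}^{\binom n1}\cdots u_{i,\ell}^{\binom n\ell}\qquad\text{with }u_{i,j}\in G.$$

The rest is Furstenberg's correspondence argument. The $u_{i,j}$ generate a nilpotent, hence amenable, group $\Lambda$. Choose nonempty finite sets $F_N\subseteq\Lambda$ with $|F_Nu\,\Delta\,F_N|/|F_N|\to0$ for each $u\in\Lambda$. If the lemma fails, each $F_N$ has a subset $A_N$ of density at least $\eta$ containing no configuration with $n\le N$.

For $g$ uniform in $F_N$, define $\xi\in\{0,1\}^\Lambda$ by $\xi(v)=1_{A_N}(gv)$. Any weak limit point of the laws of $\xi$ is invariant under the shifts $\xi(\cdot)\mapsto\xi(u\,\cdot)$. It gives probability at least $\eta$ to the event $\xi(1)=1$. For every $n\ge1$ it gives probability $0$ to the event
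$$\xi(1)=\xi(\Gamma_2(n))=\dots=\xi(\Gamma_k(n))=1.$$
This contradicts Theorem 6.1. $\square$

**Theorem 6.3** *Suppose that $H$ has a local obstruction. Then $\omega(r)=O((\ln(1/r))^{-a})$ for every $a>0$. Consequently, if $\mu$ has bounded density, then $\ln\mathbf E_n\Pi_H=O(n/(\ln n)^a)$ for every $a>0$, and $H$ is $\mu$-learnable with*
$$m_0=O\big(\exp(\epsilon^{-\eta})\ln(2/\delta)\big)\qquad\text{for every }\eta>0.$$

**Proof:** Take $\ell=L+1$. Apply Lemma 6.2 with density $\beta=(3\ell)^{-a}/4$, and then Lemma 5.2 with $R\ge N$ so large that $F\subseteq B_R$. Let $A$ be free, $t\le1/2$ and $r=t^\ell$.

For $x\in X_t$, fewer than $\beta|F|$ elements $g\in F$ have $\Phi_g(x,t)\in A^r$. Otherwise these elements include a configuration $g,g\Gamma_2(n),\dots,g\Gamma_k(n)$. Put $y=\Phi_g(x,t)$. By Lemma 5.2(a), we have $nt<\tau(y)$, and
$$(y,\gamma_2(y,nt),\dots,\gamma_k(y,nt))$$
is at distance less than $2r\le(nt)^L$ from a tuple in $A^k$. That tuple is forbidden, a contradiction.

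Moreover, no $g\in F$ has $\Phi_g(x,t)\in A^r$ unless $x\in A^{2\sqrt t}$. Averaging Lemma 5.2(b) over $g\in F$ therefore gives
$$\lambda(A^r)\le2\beta\,\lambda(A^{2\sqrt t})+Ct^\alpha.$$
For small $t$ we have $2\sqrt t\le r^{1/(3\ell)}$. So the function $u(r)=\omega(r)(\ln(1/r))^a$ satisfies
$$u(r)\le\tfrac12u(r^{1/(3\ell)})+C$$
for all $r$ below some $r_0$. It is bounded on $[r_0,1)$, and by iteration it is bounded on $(0,1)$.

The remaining claims follow from Lemma 4.1. For the first take $q=\lceil n^{1/(2d)}\rceil$. For the second take $a>1/\eta$ and $\ln q$ of order $\epsilon^{-1/a}$. $\square$

## 7 Polynomial learnability

The preceding proof gains a constant factor each time $r$ is raised to a fixed power. A polynomial bound needs such a gain each time $r$ is halved, and flexibility provides it.

Fix $i$ and $b\in(1,2]$. Write $\Gamma=\Gamma_i$, and let $\nu$ be Haar measure on $G_i$. On the real space $L^2(\nu)$, define the unitary operators
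$$U_sf(g)=f(g\Gamma(s)).$$
Let $T_j$ be the average of $U_s$ over $s\in[2^{-j},2^{-j}b]$. The next estimate, with its proof by repeated squaring, is in substance that of [10, 11]. We include the details.

**Lemma 7.1** *For $s>0$ and $j\ge0$, both $\|(I-U_s)T_j\|$ and $\|(I-U_s)T_j^*\|$ are at most $C(2^js)^\alpha$.*

**Proof:** For $u>0$, multiplying words of weight $p$ by $u^p$ is an automorphism of $G_i$ taking $\Gamma(s)$ to $\Gamma(us)$. We may therefore assume $j=0$ and, trivially, $s<1$. Write $T=T_0$. The operator $(TT^*)^N$ is the average, over $\mathbf u\in(1,b)^{2N}$, of right translation by
$$w_N(\mathbf u)=\Gamma(u_1)\Gamma(u_2)^{-1}\cdots\Gamma(u_{2N-1})\Gamma(u_{2N})^{-1}.$$

The Zariski closures of the sets $w_N(\mathbf R^{2N})$ are irreducible and increase with $N$, so they are eventually constant. Their final value is closed under products and inverses, and contains $\Gamma(u)=\Gamma(u)\Gamma(0)^{-1}$. It is therefore $G_i$.

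Fix a power of two, $N$, for which the image of $w_N$ is Zariski dense in $G_i$. Then the derivative of $w_N$ has rank $\dim G_i$ somewhere. By adjoining $2N-\dim G_i$ suitable coordinates $\mathbf v$ of $\mathbf u$, we obtain a polynomial map
$$\Theta(\mathbf u)=(w_N(\mathbf u),\mathbf v)$$
between spaces of equal dimension, whose Jacobian is not identically zero.

For uniform $\mathbf u$, the point $\Theta(\mathbf u)$ has a density $\rho$. Up to a constant, $\rho$ is the sum of the reciprocal absolute Jacobians over the boundedly many regular preimages, so it is semialgebraic. The point $(\Gamma(s)w_N(\mathbf u),\mathbf v)$ has density $\rho_s(g,\mathbf v)=\rho(\Gamma(s)^{-1}g,\mathbf v)$.

For almost every $\mathbf u$, the function $\rho$ is positive and smooth near $\Theta(\mathbf u)$. Hence $\rho_s\ge(1-\sqrt s)\rho$ at $\Theta(\mathbf u)$ for all small $s$. By Lemma 5.1, this inequality fails with probability $O(s^\alpha)$. Therefore
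$$\|(I-U_s)(TT^*)^N\|\le\int|\rho-\rho_s|=2\int(\rho-\rho_s)_+\le Cs^\alpha.$$

For any operator $M$ we have $\|(I-U_s)M\|^2\le2\|(I-U_s)MM^*\|$. Applying this to $M=T,TT^*,(TT^*)^2,\dots,(TT^*)^{N/2}$ proves the estimate for $T$, with a smaller $\alpha$. The proof for $T^*$ is the same, using the words $\Gamma(u_1)^{-1}\Gamma(u_2)\cdots$. $\square$

Say that $j$ is a *gap* of $W\subseteq G_i$ at $g$ if $g\Gamma(s)\notin W$ for all $s\in[2^{-j},2^{-j}b]$. Sets which miss a *ball* at a positive proportion of scales are known to be small [14]. The main step is to prove this when only an arc is missed.

**Proposition 7.2** *Let $B\subseteq G_i$ be compact and $0<\beta\le1$. There are $C,\alpha>0$ such that, for all $J$, any Borel set $W\subseteq B$ having at least $\beta J$ gaps in $\{1,\dots,J\}$ at each of its points satisfies $\nu(W)\le C2^{-\alpha J}$.*

**Proof:** We may assume $\nu(W)>0$. Put $S_p=(2I+T_p+T_p^*)/4$ for $p\le J$, and $S_p=I$ for $p>J$. Each $S_p$ is self-adjoint with spectrum in $[0,1]$, and preserves non-negativity and integrals. By Lemma 7.1 there are $C_0$ and $\theta\in(0,1)$ such that
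$$\|(I-S_p)T_j\|,\ \|T_j(I-S_p)\|\le C_0\theta^{p-j}\qquad(p\ge j).\tag{2}$$

Let $Z_j$ be the subset of $W$ on which $T_j1_W=0$. It contains every point of $W$ at which $j$ is a gap. For a number $\sigma\in(1,2)$ to be chosen, put
$$w_j=1_W\prod_{p=j}^J\sigma^{1_{Z_p}},\qquad P_j=S_jS_{j+1}\cdots S_J,\qquad M_j=\max_{p\ge j}\|P_pw_p\|.$$
For $j>J$ this means $w_j=1_W$ and $P_j=I$, so that $M_{J+1}^2=\nu(W)$.

Thus each gap multiplies the weight of a point by $\sigma$. We show that the smoothed weights grow much more slowly. Precisely, with $\eta=\beta/4$, we claim that $\sigma$ can be chosen independently of $J$ and $W$ so that
$$M_j^2\le(1+3\eta(\sigma-1))M_{j+1}^2\qquad(1\le j\le J).\tag{3}$$

Fix $j$. Put $f=w_{j+1}/M_{j+1}$ and $e=f1_{Z_j}$, and write $f_p=P_pf$ and $e_p=P_pe$. Then
$$P_jw_j/M_{j+1}=f_j+(\sigma-1)e_j.\tag{4}$$
Since $f_p=S_pf_{p+1}$, the norms $\|f_p\|$ are non-decreasing in $p$. Also $0\le e\le f$, and $w_{j+1}\le\sigma^{p-j-1}w_p$ for $p>j$. Hence
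$$\|e_p\|\le\|f_p\|\le\sigma^{p-j}\qquad(p\ge j).\tag{5}$$
If $\|f_j\|\le1/\sigma$, then (4) has norm at most $1$ and (3) follows. So suppose that $\|f_j\|>1/\sigma$. We shall show that $\langle f_j,e_j\rangle\le\eta$.

Let $n\ge1$ be an integer to be chosen, and put $\kappa=(\sigma^{2n}-\sigma^{-2})^{1/2}$. For $j\le p<j+n$,
$$\langle(I-S_p^2)f_{p+1},f_{p+1}\rangle=\|f_{p+1}\|^2-\|f_p\|^2\le\kappa^2.$$
On $[0,1]$, each of $(1-x)^2$, $(1-x^2)^2$ and $1-x$ is at most $1-x^2$. So for these $p$,
$$\|f_{p+1}-f_p\|\le\kappa,\qquad\|(I-S_p^2)f_{p+1}\|\le\kappa,$$
and, as $T_j$ is a contraction,
$$\|(I-T_j)f_{j+1}\|^2\le4\langle(I-S_j)f_{j+1},f_{j+1}\rangle\le4\kappa^2.$$
It follows that $\|(I-T_j)f_{j+n}\|\le2n\kappa$. Further, for the same $p$, the difference
$$\langle f_{p+1},e_{p+1}\rangle-\langle f_p,e_p\rangle=\langle(I-S_p^2)f_{p+1},e_{p+1}\rangle$$
has absolute value at most $\kappa\sigma^n$. Together these give
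$$\langle f_j,e_j\rangle\le\langle T_jf_{j+n},e_{j+n}\rangle+3n\kappa\sigma^n.$$

For $p\ge j+n$ we use the identity
$$\langle T_jf_{p+1},e_{p+1}\rangle-\langle T_jf_p,e_p\rangle=\langle T_j(I-S_p)f_{p+1},e_{p+1}\rangle+\langle(I-S_p)T_jf_p,e_{p+1}\rangle.$$
By (2) and (5), its absolute value is at most $2C_0\sigma^2(\theta\sigma^2)^{p-j}$. When $p>J$ we have $\langle T_jf_p,e_p\rangle=\langle T_jf,e\rangle=0$, because $T_jf$ vanishes on $Z_j$. Summing over $p$,
$$\langle f_j,e_j\rangle\le3n\kappa\sigma^n+2C_0\sigma^2\sum_{l\ge n}(\theta\sigma^2)^l.$$

Choose $n$ so that the last term is at most $\eta/2$ whenever $\sigma^2\le\theta^{-1/2}$. Then choose $\sigma$ in this range, so close to $1$ that $3n\kappa\sigma^n\le\eta/2$ and $\sigma-1\le\eta$. These choices depend only on $C_0$, $\theta$ and $\eta$. The squared norm of (4) is now at most
$$1+2\eta(\sigma-1)+(\sigma-1)^2\le1+3\eta(\sigma-1),$$
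which proves (3).

Finally, $\|\Gamma(s)^{\pm1}\|\le1+Cs$ for $0<s\le1$, and $\prod_j(1+C2^{-j})$ converges. So $P_1w_1$ is supported in a bounded set which does not depend on $J$ or $W$. By the Cauchy–Schwarz inequality and (3),
$$\sigma^{\beta J}\nu(W)\le\int w_1\,d\nu=\int P_1w_1\,d\nu\le CM_1\le Ce^{3\eta(\sigma-1)J/2}\nu(W)^{1/2}.$$
As $\ln\sigma\ge(\sigma-1)/2$ and $\eta=\beta/4$, we obtain $\nu(W)\le C^2e^{-\beta(\sigma-1)J/4}$. $\square$

**Theorem 7.3** *Suppose that $H$ has a flexible local obstruction, as it does if it has any local obstruction of order $2$. Then $\omega(r)=O(r^\alpha)$ for some $\alpha>0$. Consequently, if $\mu$ has bounded density, then $\ln\mathbf E_n\Pi_H=O(n^{1-\alpha'})$ for some $\alpha'>0$, and $H$ is polynomially $\mu$-learnable.*

**Proof:** Take $\ell=2L+1$ and $R=2$ in Lemma 5.2. For $J\ge1$ put $t=2^{-J}$, $r=t^\ell$ and $t_j=2^{-j}t$. Then $2r\le t_j^L$ for $1\le j\le J$. Let $A$ be free.

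Say that $j$ is *$i$-empty* at $y$ if $\gamma_i(y,s)$ is at distance at least $2r$ from $A$ for all $s\in[t_j,bt_j]$. If $y\in A^r$ and $\tau(y)>t$, then each $j\in\{1,\dots,J\}$ is $i$-empty at $y$ for some $i$. Otherwise flexibility would give a forbidden tuple in $A^k$.

Let $Y_i$ be the Borel set of points of $A^r$ at which at least $J/k$ of these $j$ are $i$-empty. Then
$$A^r\subseteq\{\tau\le t\}\cup Y_2\cup\dots\cup Y_k.$$
The first set has measure $O(t^\alpha)$, by Lemma 5.1.

Fix $i$ and let $B=B_2\cap G_i$, a compact neighbourhood of the identity in $G_i$. For $x\in X_t$, put
$$W_x=\{g\in B:\Phi_g(x,t)\in Y_i\}.$$
Suppose that $g\in W_x$ and that $j$ is $i$-empty at $\Phi_g(x,t)$. By Lemma 5.2(a), $\Phi_{g\Gamma_i(s)}(x,t)\notin A^r$ for all $s\in[2^{-j},2^{-j}b]$. So $j$ is a gap of $W_x$ at $g$. Proposition 7.2 now gives $\nu(W_x)\le Ct^\alpha$, uniformly in $x$ and $A$.

By Fubini's theorem, some $g\in B$ satisfies
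$$\lambda\{x\in X_t:\Phi_g(x,t)\in Y_i\}\le Ct^\alpha/\nu(B).$$
Lemma 5.2(b) then gives $\lambda(Y_i)=O(t^\alpha)$. Thus $\omega(2^{-\ell J})=O(2^{-\alpha J})$, and the bound for all $r$ follows by monotonicity.

The remaining claims follow from Lemma 4.1, with $q=\lceil n^{1/(2d)}\rceil$ and with $q$ polynomial in $1/\epsilon$, respectively. $\square$

## 8 Semialgebraic hypothesis spaces

We now identify a family of spaces for which a local obstruction exists whenever the expected growth function is subexponential.

**Definition 8.1** *For $k\ge2$, $H$ is semialgebraic of order $k$ if:*

*(a) for each $\mathbf a\in\{0,1\}^k$, the tuples in $X^k$ to which some hypothesis gives the labels $\mathbf a$ form a semialgebraic set;*

*(b) a labelled sample of length at least $k$ is consistent with some hypothesis whenever each of its subsamples of length $k$ is.*

Condition (b) bounds the dual Helly number of [7]. By Carathéodory's theorem, the convex sets are semialgebraic of order $d+2$. The monotone sets have order $2$, as do the finite independent sets of any semialgebraic graph on $X$.

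**Theorem 8.2** *Let $H$ be semialgebraic of order $k$. Exactly one of the following holds.*

*(A) There is an open cube $Q\subseteq X$ such that almost every sample from $Q$, of every length, is shattered. Under $\lambda$, we have $\mathbf E_n\Pi_H\ge(1+\lambda(Q))^n$.*

*(B) $H$ has a local obstruction of order $k$. The conclusions of Theorem 6.3 hold and, if $k=2$, so do those of Theorem 7.3.*

*Case (B) holds if and only if every open cube in $X$ contains a forbidden $k$-tuple. This is decidable when the sets in Definition 8.1(a) are given by polynomials with rational coefficients.*

**Proof:** The set $E$ is semialgebraic. Suppose that $Q^k\cap E=\emptyset$ for some open cube $Q$. For each labelling, the tuples in $Q^k$ which cannot receive it form a semialgebraic set with empty interior, hence a null set. By Definition 8.1(b), almost every sample from $Q$ is shattered. So $\Pi_H(\mathbf x)\ge2^{|\{i:x_i\in Q\}|}$ almost surely, which gives (A). By Theorem 6.3, (A) excludes (B).

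Suppose instead that $Q^k$ meets $E$ for every $Q$. Write $E_x=\{\mathbf y:(x,\mathbf y)\in E\}$ and $\bar x=(x,\dots,x)\in X^{k-1}$. The semialgebraic function $\min(1,\mathrm{dist}(\bar x,E_x))$ vanishes almost everywhere. Otherwise it would exceed some $\rho>0$ on a cube $Q$ of side less than $\rho$, and $Q^k$ would miss $E$.

Take $x$ with $\bar x$ in the closure of $E_x$. The Nash curve selection lemma [6] gives a smooth semialgebraic curve $p$, defined around $0$, with $p(0)=\bar x$ and $p(t)\in E_x$ for small $t>0$. Since $E$ is open, the distance from $(x,p(t))$ to its complement is a positive semialgebraic function of $t$. For some $L$, it therefore exceeds $2t^L$ for all small $t$. Replacing $p$ by its Taylor polynomial of degree $L$ proves the following statement.

> $\Sigma_L(x)$: there are $\mathbf v_1,\dots,\mathbf v_L$ and $\tau\in(0,1]$ such that, for $0<t<\tau$, the open ball of radius $t^L$ about $(x,\bar x+\sum_jt^j\mathbf v_j)$ lies in $E$.

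This statement is first-order and implies $\Sigma_{L+1}(x)$. The results used to prove it hold over every real closed field containing $\mathbf R$ [6]. By the compactness theorem of first-order logic, a single $L$ therefore serves for all such $x$. Choosing the $\mathbf v_j$ and $\tau$ semialgebraically, and setting them to zero at the remaining points, gives a local obstruction.

The criterion is a first-order sentence about the real field, so it is decidable by Tarski's theorem. $\square$

**Corollary 8.3** *Let $H$ be semialgebraic of order $k$ and contain both constant functions. Then $H$ is $\mu$-learnable for every $\mu$ of bounded density if and only if every open cube contains a forbidden $k$-tuple. In that case the sample-size is subexponential in the sense of Theorem 6.3, and polynomial if $k=2$.*

**Proof:** Only necessity remains. In case (A), let $\mu$ be uniform on $Q$ and draw two independent samples of length $m$. Almost surely some hypothesis is $0$ on the first and $1$ on the second. It has error at least $1/2$ for one of the two constant targets. So, for every $m$, the failure probabilities for these targets sum to at least $1$. $\square$

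Theorem 8.2 also covers distributions which are images of $\lambda$ under a semialgebraic map $\psi$. One applies it to $\{h\circ\psi:h\in H\}$, which is again semialgebraic of order $k$. Applied to independent sets, it shows that $n$ uniformly random vertices of a fixed semialgebraic graph on $X$ have expected independence number either $\Omega(n)$ or $O(n^{1-\alpha})$.

We end by showing that flexibility cannot be dropped from Theorem 7.3.

**Theorem 8.4** *On $X=(0,1)$, with the uniform distribution, there are spaces $H_3$ and $H_9$, semialgebraic of orders $3$ and $9$ and both in case (B), with the following properties.*

*(a) $\ln\mathbf E_n\Pi_{H_3}\ge n\exp(-C\sqrt{\ln n})$ for large $n$.*

*(b) $H_9$ contains both constants. For small $\epsilon$ and $\delta<1/7$, any algorithm learning $H_9$ needs at least $\exp(\alpha\ln^2(1/\epsilon))$ examples, even if it knows the distribution and may return arbitrary hypotheses.*

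**Proof:** Let
$$Y=\{(x,y,z)\in[0,1)^3:|x+z-2y|<(x-z)^2\}.$$
Its triples have distinct entries, and it contains a neighbourhood of each non-constant three-term progression in $X$.

We first construct large sets avoiding $Y$, using Behrend's sets as digits; compare [18]. Put $N_0=1$, and for $j\ge1$ put $N_j=2^{2^j}$ and $q_j=N_j/N_{j-1}$. By Behrend's theorem [2] there is a set $F_j\subseteq\{0,\dots,q_j/4-1\}$ of size at least $q_j\exp(-C\sqrt{\ln q_j})$ in which $x+z=2y$ implies $x=y=z$. For $N=N_l$, let
$$A=\Big\{\sum_{j=1}^lx_j/N_j:x_j\in F_j\Big\}.$$
The numbers $\sqrt{\ln q_j}$ grow geometrically for $j\ge2$. So the density $p=|A|/N$ satisfies $p\ge\exp(-C_1\sqrt{\ln N})$ for an absolute constant $C_1$.

The digits after the $j$th contribute a number in $[0,1/(4N_j))$. If $x,y,z\in A$ are not all equal, let $j$ be the first position at which their digits are not all equal. Since $N_j\le8N_{j-1}^2$,
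$$|x+z-2y|>\frac1{2N_j}\ge\frac1{16N_{j-1}^2}>(x-z)^2.$$
Hence $A^3\cap Y=\emptyset$. The intervals $I_a=(a,a+1/N)$, for $a\in A$, are disjoint and have total length $p$.

(a) Let $H_3$ consist of the finite sets containing no triple of $Y$. A labelled sample is consistent with $H_3$ exactly when no point has both labels and no positive triple lies in $Y$. So $H_3$ has order $3$. Every non-constant progression is forbidden, so case (B) holds.

Choose $N$ with $n^4\le N<n^8$. On average, $np$ of $n$ random points fall in $\bigcup_aI_a$. If three of them form a triple in $Y$, then comparison with the left endpoints of their intervals gives
$$0<(x-z)^2-|x+z-2y|\le8/N.$$
For a given triple of indices this has probability at most $8/N$. Deleting one point from each such triple leaves a shattered set of expected size at least $np-8$. Jensen's inequality now gives (a).

(b) A *violation* consists of three triples $u_i<v_i<w_i$, each labelled $0,1,0$, with
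$$[u_1,w_1]\times[u_2,w_2]\times[u_3,w_3]\subseteq Y.$$
Let $H_9$ consist of the finite unions of open intervals in $X$ which have no violation. It contains both constants.

Suppose that a labelled sample has no violation and gives no point both labels. Remove its negative points from $X$, and let $h$ be the union of the components which contain a positive point. If $h$ labels $u<v<w$ by $0,1,0$, then the endpoints of the component of $v$ are negative sample points in $[u,w]$, with a positive sample point between them. A violation by $h$ would thus give one in the sample. So $h\in H_9$, and $H_9$ is semialgebraic of order $9$.

Three sufficiently short intervals around the terms of a progression support a violation which survives small perturbations. Hence case (B) holds.

Any union of the intervals $I_a$ belongs to $H_9$, since the box of a violation would contain a triple from $A^3$. We finish with the usual lower-bound argument (see [4]). Choose the target by including each $I_a$ independently with probability $1/2$. A sample of length at most $N/2$ misses any given $I_a$ with probability at least $1/2$. So every algorithm has expected error at least $p/4$ on $\bigcup_aI_a$. This error is at most $p$, so it exceeds $p/8$ with probability at least $1/7$. The same is then true for some fixed target.

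Given small $\epsilon$, take the largest $N=N_l$ for which $\exp(-C_1\sqrt{\ln N})\ge8\epsilon$. More than $N/2$ examples are needed. The next value, $N^2$, fails this inequality, so $\ln N\ge\alpha\ln^2(1/\epsilon)$. $\square$
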